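# Shuffling accelerates subgradient descent without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods are usually run by passing through the data in a shuffled order. For smooth strongly convex problems, this is known to be faster than drawing examples independently. A speed-up is also observed for the hinge loss, but the general bounds for nonsmooth losses show no such gain. We prove that smoothness is not needed. For every regularized finite sum of convex Lipschitz losses on $\mathbb R^d$, and every without-replacement order, the squared distance to the solution after $T$ steps is $o(1/T)$. Under a natural noise condition, independent sampling remains of order $1/T$. For piecewise linear losses, including every support vector machine, $K$ shuffled passes over $n$ examples give the rate $\tilde O(1/(nK^2))$ of the smooth theory, with a constant determined by the directions of the kinks. Examples show that both rates are sharp. We also obtain a separation in objective value when few examples lie exactly on the margin.

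## 1 Introduction

Many learning problems amount to minimizing an average of losses, one for each example, plus a regularizer. Stochastic subgradient methods solve them by processing one example at a time. Their classical analysis draws the examples independently, whereas implementations usually visit each example once per pass. The second choice is often much faster [4], and explaining this was a long-standing problem. For smooth strongly convex objectives it was solved by Gürbüzbalaban, Ozdaglar and Parrilo [8], and the rates are now well understood [1, 9, 15, 17, 19, 22].

The problem has remained open for nonsmooth losses, although they provide one of the best-known examples. The authors of the Pegasos algorithm for support vector machines reported that sampling without replacement clearly outperforms the independent sampling required by their analysis [24]. Yet the general guarantees for shuffled subgradient methods are weaker than those for independent sampling [11, 16, 20]. The smooth proofs use the fact that gradients change little during a pass, so that sampling errors nearly cancel. Near a kink, subgradients jump by a constant amount however small the steps are.

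We settle the question for quadratically regularized problems in the regime of [8]: the problem is fixed, the number of passes grows, and the error is the distance to the solution. Shuffling always gives squared error $o(1/T)$. For piecewise linear losses it gives $O(1/T^2)$, and we determine the dependence on $n$. Neither result assumes strict complementarity, general position or a statistical model for the data. The constants depend on the geometry of the problem, and we show that some such dependence is unavoidable.

Sections 2 and 3 describe the setting and the known bounds. Section 4 rewrites the iteration in the form used by the analysis. Section 5 states and discusses the main results, and Section 6 gives the matching examples. All proofs are in Appendix A.

### 1.1 Notation

Norms and inner products are Euclidean, and $s_+=\max\{s,0\}$. The orthogonal projection onto a subspace $W$ is $P_W$. For a convex function $f$, we write $\partial f(w)$ for its subdifferential and $f'(w;u)$ for its one-sided directional derivative. We repeatedly use *monotonicity*: $\langle g-g',w-w'\rangle\ge0$ whenever $g\in\partial f(w)$ and $g'\in\partial f(w')$. A convex function is *piecewise linear* if it is the maximum of finitely many affine functions. For a convex set $C$ containing $0$, $\operatorname{cone}(C)=\bigcup_{s\ge0}sC$. The notation $\tilde O$ hides logarithmic factors.

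## 2 Background: sampling with and without replacement

Let $\lambda,G>0$, and let $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz. We denote by $w_*$ the unique minimizer of

$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w).$$

Given $w_0$ and indices $i_1,i_2,\dots$, the subgradient method computes

$$w_t=(1-\lambda\eta_t)w_{t-1}-\eta_tg_t,\qquad g_t\in\partial\ell_{i_t}(w_{t-1}).\tag{2.1}$$

The subgradients may be chosen arbitrarily. When we take expectations, $g_t$ is a fixed function of $i_t$ and $w_{t-1}$. The following condition is in force throughout.

**Assumption 1 (Step sizes).** We have $0<\eta_1\le1/\lambda$, and $\lambda<1/\eta_t\le1/\eta_{t-1}+\lambda$ for $t\ge2$.

This covers the *Pegasos steps* $\eta_t=1/(\lambda t)$. It also covers $2/(\lambda(t+2))$, the steps $1/(\lambda t^s)$ with $0<s<1$, and constant steps smaller than $1/\lambda$.

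**Sampling with replacement.** The indices are independent and uniform. With Pegasos steps, $\mathbb E\|w_T-w_*\|^2=O(G^2/(\lambda^2T))$, whether or not the losses are smooth [23].

**Sampling without replacement.** Each block $i_{kn+1},\dots,i_{(k+1)n}$, called an epoch, is a permutation of $\{1,\dots,n\}$. *Random reshuffling* draws an independent uniform permutation for each epoch. *Single shuffling* draws one and reuses it. For a run of $K$ epochs we write $T=nK$, and we let $N$ be the number of permutations drawn. Thus $N=K$ for random reshuffling and $N=1$ for single shuffling. For losses with Lipschitz gradients, both schemes attain squared error $\tilde O(1/(nK^2))$ once $K$ is large enough [17].

## 3 Shuffling: from smooth to nonsmooth losses

Our guiding example is the support vector machine,

$$\ell_i(w)=(1-\langle a_i,w\rangle)_+,\tag{3.1}$$

where $a_i$ is the $i$-th input multiplied by its label. Example $i$ lies *on the margin* if $\langle a_i,w_*\rangle=1$. The loss of such an example has a kink exactly at the solution, so the iterates need not ever reach a region where the problem is smooth.

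For general Lipschitz losses, the cyclic order has squared error $O(1/K)$ [20]. Liu and Zhou [16] prove $\tilde O(1/(\sqrt nK))$ for random reshuffling, in objective value and hence in squared distance. For a fixed problem, neither bound improves on $1/T$.

To show that shuffling is faster, we also need a lower bound for independent sampling. Some condition is necessary, because all sampling schemes coincide when the losses are equal. It is enough that the sampling noise be nonzero along one direction of quadratic growth.

**Proposition 3.1.** Suppose that, for some unit vector $u$,

$$F(w_*+su)-F(w_*)=O(s^2)\ \text{ as }s\downarrow0,\quad\text{and the numbers }\ell_i'(w_*;u)\text{ are not all equal.}\tag{3.2}$$

Then sampling with replacement, with Pegasos steps, satisfies

$$\liminf_{T\to\infty}\,T\,\mathbb E\|w_T-w_*\|^2>0.$$

The proof is a standard change of measure, of the kind used for local minimax bounds [5]. For (3.1), condition (3.2) holds as soon as some example has $\langle a_i,w_*\rangle\ge1$ and some example with $\langle a_j,w_*\rangle<1$ lies outside the span of the examples on the margin. One takes $u$ orthogonal to that span and not orthogonal to $a_j$.

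## 4 Shuffled subgradient descent via rescaled errors

By optimality, the set

$$\mathcal G=\Big\{(g^1,\dots,g^n):\ g^i\in\partial\ell_i(w_*),\ \ \lambda w_*+\tfrac1n\textstyle\sum_ig^i=0\Big\}$$

is nonempty. It is also compact and convex. We fix a point $(g_*^1,\dots,g_*^n)$ in its relative interior and define

$$\xi_i=\lambda w_*+g_*^i,\qquad S_t=\sum_{s=1}^t\xi_{i_s},\qquad b_T=\max_{0\le t\le T}\|S_t\|.$$

Note that $\sum_i\xi_i=0$ and $\|\xi_i-\xi_j\|\le2G$. The sums $S_t$ depend on the order but not on the iterates. Without replacement, they return to zero after every epoch.

We measure the error in units of the step size. Set

$$e_t=w_t-w_*,\qquad z_t=\frac{e_t}{\eta_t},\qquad v_t=g_t-g_*^{i_t},\qquad\kappa_t=\frac1{\eta_t}-\lambda,\qquad q_t=\kappa_t\eta_{t-1}\quad(t\ge2).$$

Then $\|v_t\|\le2G$, and Assumption 1 gives $0<q_t\le1$. Iteration (2.1) becomes

$$z_t=\kappa_te_{t-1}-\xi_{i_t}-v_t .$$

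To remove the term $\xi_{i_t}$, put $B_1=\xi_{i_1}$, $B_t=q_tB_{t-1}+\xi_{i_t}$ and $y_t=z_t+B_t$. Then

$$y_1=\kappa_1e_0-v_1,\qquad y_t=q_ty_{t-1}-v_t=\kappa_te_{t-1}+q_tB_{t-1}-v_t\quad(t\ge2).\tag{4.1}$$

The device of shifting the iterates by partial sums of gradients at the solution is due to Mishchenko, Khaled and Richtárik [17].

For Pegasos steps we have $q_t=1$ and $B_t=S_t$. With $z_0=y_0=0$, this gives

$$z_t=\lambda t\,(w_t-w_*)=y_t-S_t,\qquad y_t=y_{t-1}-v_t .\tag{4.2}$$

Monotonicity implies $\langle y_{t-1},v_t\rangle\ge-b_T\|v_t\|$ for $t\le T$. Thus $y_t$ evolves like the weight vector of a perceptron with threshold $b_T$. Expanding the square gives

$$\|y_T\|^2\le4GT(b_T+G).\tag{4.3}$$

This already recovers the distance bounds of Section 3. To go further, we replace $\|y\|^2$ by a function that does not register oscillations across the kinks.

## 5 Main results and rates of convergence

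The first result requires nothing beyond the setting of Section 2.

**Theorem 5.1.** Suppose that $\eta_t\to0$. For sampling without replacement,

$$\|w_t-w_*\|^2=o(\eta_t),$$

uniformly over the permutations and the choices of subgradients. In particular, Pegasos steps give $T\|w_T-w_*\|^2\to0$.

Together with Proposition 3.1, this shows that every without-replacement order is asymptotically faster than independent sampling on every problem satisfying (3.2).

Explicit rates need some structure. We allow arbitrary piecewise linear terms, together with terms that are smooth at the single point $w_*$.

**Assumption 2 (Finitely many kink directions).** There are a finite set $\mathcal A$ of unit vectors and decompositions $\ell_i=p_i+h_i$ with the following properties.

1. Each $p_i$ is a finite sum of piecewise linear functions $\max_j\{\langle c_j,w\rangle+d_j\}$. Within each maximum, every nonzero difference $c_j-c_k$ is a multiple of a vector in $\mathcal A$.
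2. Each $h_i$ is convex and differentiable at $w_*$. For some $L_i\ge0$ and all $x\in\mathbb R^d$,
$$h_i(w_*+x)\le h_i(w_*)+\langle\nabla h_i(w_*),x\rangle+\tfrac{L_i}2\|x\|^2 .$$

Let $\gamma$ be the smallest nonzero distance from a vector of $\mathcal A$ to the span of a subset of $\mathcal A$. Define

$$M=(1+2/\gamma)^{\dim\operatorname{span}\mathcal A},\qquad\bar L=\frac1n\sum_iL_i,$$

with $M=1$ if $\mathcal A$ is empty. Like a Hoffman constant, $M$ depends on the directions of the kinks and not on their positions. This matters because the kinks move at every step in the rescaled variables.

**Theorem 5.2.** Under Assumption 2, every sequence of indices and every $T\ge1$ satisfy

$$\|w_T-w_*\|\le\prod_{t=1}^T(1-\lambda\eta_t)\,\|w_0-w_*\|+2M(b_T+G)\big(1+\sqrt{\Lambda_T}\big)\eta_T,\qquad\Lambda_T=\sum_{t=2}^T\frac{L_{i_t}}{\kappa_t}.\tag{5.1}$$

In particular, with Pegasos steps and $T=nK$, random reshuffling and single shuffling satisfy

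$$\mathbb E\|w_T-w_*\|^2\le\frac{288\,M^2G^2\ln(11N)}{\lambda^2\,nK^2}\Big(1+\frac{\bar L}\lambda(1+\ln T)\Big).\tag{5.2}$$

If moreover all $L_i$ vanish, every without-replacement order satisfies

$$\|w_T-w_*\|\le\frac{3MG}{\lambda K}.\tag{5.3}$$

**Remark 5.1 (Support vector machines).** All piecewise linear losses satisfy Assumption 2 with $h_i=0$. This includes the hinge, multiclass hinge, absolute value and quantile losses. For (3.1), one can take $\mathcal A$ to be the set of directions of the inputs. If the inputs range over a fixed finite set, as with Boolean features, then $M$ is bounded independently of $n$ and $\lambda$.

Alternatively, one can include in $\mathcal A$ only the examples on the margin. The others are then treated as smooth terms with

$$L_i=\frac{\|a_i\|^2}{2\,|1-\langle a_i,w_*\rangle|},$$

which is valid because $(s-\mu)_+\le s^2/(4\mu)$ for $\mu>0$.

**Remark 5.2 (The constant).** The constant $M$ is exponential in the rank of $\mathcal A$, and we do not claim that it is optimal. The algorithm uses neither $M$ nor the decomposition. Theorem 5.3 below has no geometric constant in its upper bound.

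### 5.1 Comparison with earlier results on shuffling

For a fixed problem, the bounds of [16, 20] are of order $1/T$ or slightly larger. Theorem 5.1 improves this in squared distance for all convex Lipschitz losses, and Theorem 5.2 doubles the exponent for piecewise linear losses. The method of [16] treats the regularizer by a proximal step. For a quadratic regularizer and their steps $2/(\lambda t)$, it is exactly (2.1) with $\eta_t=2/(\lambda(t+2))$, so both theorems apply to it.

Shamir [25] shows that one pass without replacement matches independent sampling for linear predictors. The extensions of the smooth theory in [14, 18] concern Hölder gradients, or nonsmooth terms handled by a proximal map. Here the losses are accessed only through subgradients.

Koren et al. [11] give convex instances on which shuffling is slower than independent sampling over a limited number of passes. This is consistent with our results, whose constants depend on the instance. We make no claim about worst-case rates over all Lipschitz losses.

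When $n=1$ and the loss is the support function of a polytope, (4.2) is herding, or equivalently the Frank–Wolfe method with steps $1/t$ [2]. The $O(1/T)$ distance bound is known in that case. It follows from the perceptron cycling theorem [3, 7]; see also [10], which reports an extension by Harks to variational inequalities.

Related bounds for perturbed polyhedral dynamics appear in [6, 13, 26]. In particular, our Lyapunov function is a maximum of shifted squared distances to subspaces, a construction from the theory of polyhedral play operators [12, 13]. Theorem 5.1 applies it to losses that are not polyhedral. This relies on Lemma A.3, which shows that the remaining error terms telescope up to an arbitrarily small amount.

### 5.2 Objective values

At a kink, the objective gap is linear in the distance and need not be $o(1/T)$. For example, $\ell_i(w)=|w|$ admits a run with $z_t=\pm1/2$ for all $t\ge1$. Shuffling can nevertheless reduce the constant in front of $1/T$ by a large factor.

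Let $m$ be the number of losses that are not differentiable at $w_*$. Let $P$ be the projection onto the orthogonal complement of the span of the sets $\partial\ell_i(w_*)-g_*^i$. Define

$$\sigma_\perp^2=\frac1n\sum_i\|P\xi_i\|^2,\qquad\bar w_K=\frac2{K(K+1)}\sum_{k=1}^Kk\,w_{kn}.$$

**Theorem 5.3.** Suppose that the losses are piecewise linear, use Pegasos steps, and let $T=nK$. Random reshuffling and single shuffling satisfy

$$\limsup_{K\to\infty}\,T\,\mathbb E\big[F(\bar w_K)-F(w_*)\big]\le\frac{G^2}\lambda\Big(\frac{28m}{\sqrt n}+\frac{12m^2}n\Big),$$

whereas sampling with replacement satisfies

$$\liminf_{K\to\infty}\,T\,\mathbb E\big[F(\bar w_K)-F(w_*)\big]\ge\frac{2\sigma_\perp^2}{3\lambda}.$$

For (3.1), $m$ is the number of examples on the margin. It is at most $d$ if no $d+1$ of the vectors $a_i$ lie on a common affine hyperplane. If also $\sigma_\perp$ is of order $G$ and $n\ge d^2$, the ratio of the two constants is $O(d/\sqrt n)$.

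## 6 Examples

We give two constructions, both with Pegasos steps and $w_0=0$. The first shows that no specific rate can replace the $o(1/T)$ in Theorem 5.1, even in the plane.

**Proposition 6.1.** For every positive sequence $\delta_T\to0$, there are a convex $1$-Lipschitz function $\ell$ on $\mathbb R^2$ and a run of (2.1), with $\lambda=1$ and all $\ell_i=\ell$, such that $T\|w_T-w_*\|^2\ge\delta_T$ for infinitely many $T$.

The second is a support vector machine on the line, for which $G=1$, $M=3$ and $\bar L=0$.

**Proposition 6.2.** Let $n\ge256$ be even and $\lambda=1/3$. In (3.1), let half of the $a_i$ equal $1$ and half equal $-1/3$. For $T=nK$, random reshuffling and single shuffling satisfy

$$\mathbb E|w_T-w_*|^2\ge\frac{\min\{n,\,1+\ln N\}}{32\,nK^2}.$$

Moreover, some cyclic order satisfies $|w_T-w_*|\ge(n-2)/(nK)$.

Thus, for piecewise linear losses, (5.2) and (5.3) together give the exact dependence on $n$ and $K$, including the logarithm.

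## 7 Conclusion and open questions

On a fixed regularized problem, the advantage of sampling without replacement does not depend on smoothness. The squared error is always $o(1/T)$, and piecewise linear losses attain the rate of the smooth theory.

It would be useful to know for which data the constant $M$ can be replaced by a polynomial in the dimension. The exact rates for specific curved nonsmooth terms, such as group norms, also remain to be found, as does an extension to problems that are not strongly convex.

## A Appendix

Section A.1 contains two lemmas that do not involve the iteration, and Section A.2 prepares their application. The remaining sections prove the results stated above.

### A.1 General lemmas

Let $\mathcal U$ be a finite family of subspaces of $\mathbb R^d$. Let $\mathcal L$ be the set of sums of its subfamilies, including $\{0\}$, and let $r$ be the largest dimension in $\mathcal L$. Define

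$$\gamma(\mathcal U)=\min\big\{\|P_Ux\|:\ W\in\mathcal L,\ U\in\mathcal U,\ x\in(W+U)\cap W^\perp,\ \|x\|=1\big\},$$

with the value $1$ if there is no such $x$. This number is positive by compactness, since a nonzero vector of $W+U$ cannot be orthogonal to both $W$ and $U$. If $\mathcal U$ consists of the lines spanned by the vectors of $\mathcal A$, it is the number $\gamma$ of Section 5.

**Lemma A.1 (Lyapunov function).** Let $A,\beta>0$ and $H=(1+A/\gamma(\mathcal U))^r$. There is a convex function $\varphi:\mathbb R^d\to[0,\infty)$ with the following properties.

1. For all $y$ and all $q\in[0,1]$,
$$\|y\|^2-(H-1)^2\beta^2\le\varphi(y)\le\|y\|^2,\qquad\varphi(qy)\le q^2\varphi(y).$$
2. For every $y$ there are $\bar y$ and $R\in[\beta,H\beta]$ such that $2\bar y\in\partial\varphi(y)$, $\|y-\bar y\|\le R-\beta$, and
$$\text{for each }U\in\mathcal U,\quad\text{either }P_U\bar y=0\ \text{ or }\ \|P_U\bar y\|\ge AR.\tag{A.1}$$

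*Proof.* Write $\gamma=\gamma(\mathcal U)$, put $\rho_j=\beta(1+A/\gamma)^j-\beta$, and define

$$\varphi(y)=\max_{W\in\mathcal L}\big\{\operatorname{dist}(y,W)^2+\rho_{\dim W}^2-\rho_r^2\big\}.$$

This function is convex. Taking the largest $W$ shows that $\varphi\ge0$, and taking $W=\{0\}$ gives the lower bound in item 1. The other two inequalities hold because the constants $\rho_j^2-\rho_r^2$ are nonpositive.

Let $W$ attain the maximum at $y$. Put $j=\dim W$, $\bar y=y-P_Wy$ and $R=\rho_j+\beta$. The vector $2\bar y$ is the gradient of an active term, so it belongs to $\partial\varphi(y)$. Comparing $W$ with $\{0\}$ gives $\|P_Wy\|\le\rho_j=R-\beta$.

If $U\subset W$, then $P_U\bar y=0$. Otherwise let $W'=W+U$ and $x=P_{W'}y-P_Wy$, so that $x\in W'\cap W^\perp$. Comparing $W$ with $W'$ gives

$$\|x\|^2=\operatorname{dist}(y,W)^2-\operatorname{dist}(y,W')^2\ge\rho_{j+1}^2-\rho_j^2\ge(\rho_{j+1}-\rho_j)^2=(AR/\gamma)^2 .$$

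The vector $\bar y-x=y-P_{W'}y$ is orthogonal to $U$. Hence $\|P_U\bar y\|=\|P_Ux\|\ge\gamma\|x\|\ge AR$. ∎

The next lemma is a standard estimate. We use Pinelis' inequality [21, Theorem 3.5]: if a martingale $(X_j)$ in a Hilbert space starts at $0$ and has increments bounded in norm by constants $c_j$, then

$$\mathbb P\Big(\max_j\|X_j\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_jc_j^2}\Big).$$

**Lemma A.2 (Partial sums).** Every without-replacement order satisfies $b_T\le Gn/2$. For random reshuffling and single shuffling, with $T=nK$,

$$\mathbb E\,b_T^2\le16G^2n\ln(11N).$$

Moreover, for every $t\le T$ and every $i$,

$$\mathbb E\big[(b_T+G)^2\mid i_t=i\big]\le36G^2n\ln(11N).$$

*Proof.* The sums restart at zero in every epoch, so consider the first epoch. For $0<j<n$, the vector $S_j$ equals $j(n-j)/n$ times the difference between the mean of the first $j$ terms and the mean of the others. That difference has norm at most $2G$, which proves the first claim.

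Now let the permutation be uniform, and set $X_j=S_j/(n-j)$ for $0\le j\le n/2$. Then

$$X_j-X_{j-1}=\frac{\xi_{i_j}+X_{j-1}}{n-j},$$

and $-X_{j-1}$ is the mean of the vectors not drawn before step $j$. So $(X_j)$ is a martingale with increments of norm at most $4G/n$. Since $\|S_j\|\le n\|X_j\|$, Pinelis' inequality gives

$$\mathbb P\Big(\max_{j\le n/2}\|S_j\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{16G^2n}\Big).$$

Reversing the permutation handles $j>n/2$. A union bound yields $\mathbb P(b_T\ge s)\le4N\exp(-s^2/(16G^2n))$. Integrating this tail gives $\mathbb E\,b_T^2\le16G^2n(1+\ln(4N))$, which proves the second claim.

Swapping $i$ into a prescribed position of a uniform permutation produces the corresponding conditional law. The swap changes each partial sum by at most $2G$. The conditional $L^2$ norm of $b_T+G$ is therefore at most $4G\sqrt{n\ln(11N)}+3G\le6G\sqrt{n\ln(11N)}$. ∎

### A.2 Preliminary results

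For each $i$, define

$$C_i=\partial\ell_i(w_*)-g_*^i,\qquad U_i=\operatorname{cone}(C_i)\cap\big(-\operatorname{cone}(C_i)\big),\qquad E_i=C_i\cap U_i .$$

The sets $C_i$ and $E_i$ are compact and convex and contain $0$, and $U_i$ is a subspace. Small positive and negative multiples of a basis of $U_i$ belong to $C_i$. By convexity, there is $\delta>0$ such that

$$\{x\in U_i:\|x\|\le\delta\}\subset C_i\quad\text{for all }i.\tag{A.2}$$

The next lemma bounds the distance to $E_i$ by one linear function, common to all the losses.

**Lemma A.3.** For every $\varepsilon>0$ there are $u\in\mathbb R^d$ and a neighbourhood $\mathcal O$ of $w_*$ such that

$$\operatorname{dist}(v,E_i)\le\varepsilon+\langle u,v\rangle\qquad\text{for all }i,\ w\in\mathcal O\text{ and }v\in\partial\ell_i(w)-g_*^i .$$

*Proof.* Consider the compact convex set

$$\mathcal K=\operatorname{conv}\big\{(v,\operatorname{dist}(v,E_i)):\ 1\le i\le n,\ v\in C_i\big\}\subset\mathbb R^{d+1}.$$

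We first show that $(0,s)\in\mathcal K$ implies $s=0$. Write $(0,s)$ as a convex combination, with weights $\theta_j>0$, of points $(v^j,\operatorname{dist}(v^j,E_{i(j)}))$ with $v^j\in C_{i(j)}$. Set

$$\bar v_i=\sum_{j:\,i(j)=i}\theta_jv^j .$$

Then $\bar v_i\in C_i$, because $0\in C_i$, and $\sum_i\bar v_i=0$. Thus $(g_*^i+\bar v_i)_i\in\mathcal G$. Since $(g_*^i)_i$ lies in the relative interior of $\mathcal G$, we also have $(g_*^i-\tau\bar v_i)_i\in\mathcal G$ for some $\tau>0$. Hence $-\bar v_i\in\operatorname{cone}(C_i)$. For $i=i(j)$, it follows that

$$-\theta_jv^j=-\bar v_i+\sum_{k\ne j:\,i(k)=i}\theta_kv^k\in\operatorname{cone}(C_i).$$

So every $v^j$ belongs to $E_{i(j)}$, and $s=0$.

Consequently $\mathcal K$ is disjoint from the closed ray $\{0\}\times[\varepsilon,\infty)$. By strict separation, there are $a\in\mathbb R^d$ and $\alpha,c\in\mathbb R$ such that

$$\langle a,v\rangle+\alpha s<c\le\alpha\varepsilon\qquad\text{for all }(v,s)\in\mathcal K .$$

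Since $(0,0)\in\mathcal K$, we have $c>0$ and therefore $\alpha>0$. With $u=-a/\alpha$, we obtain $\operatorname{dist}(v,E_i)<\varepsilon+\langle u,v\rangle$ on every $C_i$. The subdifferentials are bounded and have closed graphs, so this strict inequality persists for $w$ near $w_*$. ∎

**Lemma A.4 (One step).** Fix $T$, and apply Lemma A.1 with some $\beta\ge2(b_T+G)$. For $2\le t\le T$, let $\bar y_t$ and $R_t$ be the objects associated with $y_t$. Then

$$\varphi(y_t)\le q_t^2\varphi(y_{t-1})-2\langle\bar y_t,v_t\rangle,\qquad\bar y_t=\kappa_te_{t-1}+\zeta_t\quad\text{with }\|\zeta_t\|\le R_t .$$

Also, $\|B_t\|\le2b_T$ for $1\le t\le T$.

*Proof.* We have $B_t=\sum_{s\le t}\theta_s\xi_{i_s}$, where $\theta_s=\prod_{k=s+1}^tq_k$ is nondecreasing in $s$ and $\theta_t=1$. With $\theta_0=0$, summation by parts gives

$$B_t=\sum_{s=1}^t(\theta_s-\theta_{s-1})(S_t-S_{s-1}).$$

This is a convex combination, so $\|B_t\|\le2b_T$.

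By (4.1), $\|y_t-\kappa_te_{t-1}\|\le2b_T+2G\le\beta$. Together with $\|y_t-\bar y_t\|\le R_t-\beta$, this proves the bound on $\zeta_t$. Finally, the subgradient inequality at $y_t$ gives

$$q_t^2\varphi(y_{t-1})\ge\varphi(q_ty_{t-1})=\varphi(y_t+v_t)\ge\varphi(y_t)+2\langle\bar y_t,v_t\rangle.\qquad∎$$

### A.3 Proof of Theorem 5.1

Apply Lemma A.1 with

$$\mathcal U=\{U_1,\dots,U_n\},\qquad A=2G/\delta,\qquad\beta=G(n+2),$$

and put $D=2H\beta$. By Lemma A.2, this $\beta$ is admissible in Lemma A.4 for every $T$ and every without-replacement order.

*Step 1: the increments of $\varphi$.* Fix $t\ge2$ and write $i=i_t$. For $v'\in C_i$, monotonicity gives $\langle e_{t-1},v_t-v'\rangle\ge0$. Hence

$$\langle\bar y_t,v_t\rangle\ge\langle\bar y_t,v'\rangle-R_t\|v_t-v'\|.\tag{A.3}$$

Also $\|v_t-v'\|\le2G$, since $v_t-v'$ is a difference of two subgradients of $\ell_i$. We distinguish the two cases in (A.1).

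- If $P_{U_i}\bar y_t=0$, let $v'$ be the point of $E_i$ closest to $v_t$. Then (A.3) gives $\langle\bar y_t,v_t\rangle\ge-R_t\operatorname{dist}(v_t,E_i)$.
- If $\|P_{U_i}\bar y_t\|\ge AR_t$, take $v'=\delta P_{U_i}\bar y_t/\|P_{U_i}\bar y_t\|$, which lies in $C_i$ by (A.2). Then (A.3) gives $\langle\bar y_t,v_t\rangle\ge\delta AR_t-2GR_t=0$.

Since $\varphi\ge0$ and $q_t\le1$, Lemma A.4 yields in both cases

$$\varphi(y_t)\le q_t\varphi(y_{t-1})+D\operatorname{dist}(v_t,E_{i_t}).\tag{A.4}$$

*Step 2: a preliminary rate.* We have $\eta_tq_t=(1-\lambda\eta_t)\eta_{t-1}$ and $\operatorname{dist}(v_t,E_{i_t})\le2G$. Multiplying (A.4) by $\eta_t$ and using induction gives

$$\eta_t\varphi(y_t)\le\max\big\{\eta_1(\kappa_1\|e_0\|+2G)^2,\ 2GD/\lambda\big\}.$$

Thus $\eta_t\|y_t\|^2$ is bounded, uniformly over all runs. Since $e_t=\eta_t(y_t-B_t)$ and $\|B_t\|\le\beta$, it follows that $w_t\to w_*$ uniformly.

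*Step 3: the improved rate.* Fix $\varepsilon>0$, and take $u$ and $\mathcal O$ from Lemma A.3. By Step 2 there is $t_0\ge1$, independent of the run, such that $w_t\in\mathcal O$ for $t\ge t_0$. Define

$$\Psi_t=\varphi(y_t)+D\langle u,y_t\rangle .$$

For $t>t_0$, combine (A.4), Lemma A.3 and $y_t=q_ty_{t-1}-v_t$. The terms $\langle u,v_t\rangle$ cancel, leaving $\Psi_t\le q_t\Psi_{t-1}+D\varepsilon$. Equivalently,

$$\eta_t\Psi_t-\frac{D\varepsilon}\lambda\le(1-\lambda\eta_t)\Big(\eta_{t-1}\Psi_{t-1}-\frac{D\varepsilon}\lambda\Big).$$

Assumption 1 implies $\sum_t\eta_t=\infty$, and $\Psi_{t_0}$ is uniformly bounded. Therefore $\limsup_t\eta_t\Psi_t\le D\varepsilon/\lambda$, uniformly over all runs.

By Lemma A.1,

$$\eta_t\|y_t\|^2\le\eta_t\Psi_t+\eta_tH^2\beta^2+D\|u\|\,\eta_t\|y_t\| .$$

The last two terms tend to zero uniformly, by Step 2. As $B_t$ is bounded, we conclude that

$$\limsup_t\frac{\|e_t\|^2}{\eta_t}=\limsup_t\eta_t\|y_t-B_t\|^2\le\frac{D\varepsilon}\lambda ,$$

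again uniformly. The constant $D$ does not depend on $\varepsilon$, which proves the theorem. ∎

### A.4 Proof of Theorem 5.2

Fix $T$ and the sequence of indices. Apply Lemma A.1 to the lines spanned by the vectors of $\mathcal A$, with $A=2$ and $\beta=2(b_T+G)$. Then $H=M$.

Fix $2\le t\le T$ and write $i=i_t$. By the sum rule, $v_t=v^p+v^h$. Here $v^p$ is the difference between subgradients of $p_i$ at $w_{t-1}$ and at $w_*$, and $v^h\in\partial h_i(w_{t-1})-\nabla h_i(w_*)$.

*The piecewise linear part.* A subgradient of a maximum of affine functions is a convex combination of the active slopes. Hence $v^p$ is a nonnegative combination of vectors $a=c_j-c_k$, where $c_j$ is active at $w_{t-1}$ and $c_k$ is active at $w_*$ in the same maximum. Monotonicity gives $\langle e_{t-1},a\rangle\ge0$, so

$$\langle\bar y_t,a\rangle\ge\langle\zeta_t,a\rangle\ge-R_t\|a\| .$$

By (A.1), $\langle\bar y_t,a\rangle$ is either zero or at least $2R_t\|a\|$ in absolute value. It must therefore be nonnegative. Thus $\langle\bar y_t,v^p\rangle\ge0$.

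*The remaining part.* Let $f(x)=h_i(w_*+x)-h_i(w_*)-\langle\nabla h_i(w_*),x\rangle$. Then $0\le f(x)\le L_i\|x\|^2/2$ and $v^h\in\partial f(e_{t-1})$. By convexity,

$$\langle\bar y_t,v^h\rangle=\kappa_t\big\langle e_{t-1}+\zeta_t/\kappa_t,\ v^h\big\rangle\ge\kappa_t\big(f(e_{t-1})-f(-\zeta_t/\kappa_t)\big)\ge-\frac{L_iM^2\beta^2}{2\kappa_t}.$$

*Summation.* Lemma A.4 now gives

$$\varphi(y_t)\le q_t^2\varphi(y_{t-1})+M^2\beta^2L_{i_t}/\kappa_t .$$

Let $Q=\prod_{t=2}^Tq_t\le1$. Iterating, and using item 1 of Lemma A.1,

$$\|y_T\|^2\le(M-1)^2\beta^2+Q^2\|y_1\|^2+M^2\beta^2\Lambda_T .$$

Since $\|y_1\|\le\kappa_1\|e_0\|+2G$ and $\|B_T\|\le2b_T$, we obtain

$$\|z_T\|\le Q\kappa_1\|e_0\|+M\beta\big(1+\sqrt{\Lambda_T}\big).$$

Multiplying by $\eta_T$ proves (5.1), because $\eta_TQ\kappa_1=\prod_{t=1}^T(1-\lambda\eta_t)$.

For Pegasos steps this product vanishes and $\kappa_t=\lambda(t-1)$. Hence

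$$\|e_T\|^2\le\frac{8M^2(b_T+G)^2}{\lambda^2T^2}\Big(1+\sum_{t=2}^T\frac{L_{i_t}}{\lambda(t-1)}\Big).$$

Each $i_t$ is uniform. Conditioning on $i_t$ and applying Lemma A.2 gives

$$\mathbb E(b_T+G)^2\le36G^2n\ln(11N),\qquad\mathbb E\big[(b_T+G)^2L_{i_t}\big]\le36G^2n\ln(11N)\,\bar L .$$

This proves (5.2). Finally, (5.3) follows from (5.1) and $2(b_T+G)\le G(n+2)\le3Gn$. ∎

### A.5 Proof of Theorem 5.3

Let $\psi_i(x)=\max_{v\in C_i}\langle v,x\rangle$. There is a ball around $w_*$ in which every active affine piece of every loss is also active at $w_*$. For $w_*+x$ in this ball,

$$\partial\ell_i(w_*+x)\subset\partial\ell_i(w_*),\qquad F(w_*+x)-F(w_*)=\frac\lambda2\|x\|^2+\frac1n\sum_i\psi_i(x).\tag{A.5}$$

*Shuffling.* By (5.1) with $\Lambda_T=0$ and Lemma A.2, the sequence $z_t$ is bounded by a deterministic constant. So, after a deterministic number of epochs, all iterates lie in this ball and $v_t\in C_{i_t}$. Note that $C_i=\{0\}$ for all but $m$ indices.

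Let $Z_k=z_{kn}$, and consider such an epoch $kn<t\le(k+1)n$. Write $b$ for the maximum of $\|S_t\|$ over it. By (4.2),

$$Z_{k+1}=Z_k-\sum_tv_t,\qquad\Big\|\sum_tv_t\Big\|\le2Gm,\qquad\|z_{t-1}-Z_k\|\le b+2Gm .$$

Let $v'\in C_{i_t}$ attain $\psi_{i_t}(Z_k)$. Monotonicity gives $\langle v'-v_t,z_{t-1}\rangle\le0$, so

$$\psi_{i_t}(Z_k)-\langle v_t,Z_k\rangle\le\langle v'-v_t,Z_k-z_{t-1}\rangle\le2G(b+2Gm).$$

The left side vanishes for all but $m$ steps. Summing over the epoch and expanding $\|Z_{k+1}\|^2$ gives

$$\sum_i\psi_i(Z_k)\le\frac{\|Z_k\|^2-\|Z_{k+1}\|^2}2+2Gmb+6G^2m^2 .$$

Lemma A.2, applied to one epoch, gives $\mathbb E\,b\le7G\sqrt n$. By (A.5),

$$\lambda kn\big(F(w_{kn})-F(w_*)\big)=\frac{\|Z_k\|^2}{2kn}+\frac1n\sum_i\psi_i(Z_k).$$

Since $Z_k$ is bounded, averaging over $k$ yields

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\lambda kn\,\mathbb E\big[F(w_{kn})-F(w_*)\big]\le G^2\Big(\frac{14m}{\sqrt n}+\frac{6m^2}n\Big).$$

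By convexity of $F$, the quantity $T\,\mathbb E[F(\bar w_K)-F(w_*)]$ is at most $2/\lambda$ times this average. This proves the first bound.

*Independent sampling.* The strong law of large numbers gives $b_T=o(T)$ almost surely. By (4.2) and (4.3), $w_t\to w_*$ almost surely. Then (A.5) gives $Pv_t=0$ for all large $t$, so $Py_t$ is almost surely bounded. Therefore

$$\sqrt T\,P(\bar w_K-w_*)=-\frac{2\sqrt T}{\lambda nK(K+1)}\sum_{k=1}^KPS_{kn}+o(1)\qquad\text{almost surely.}$$

Let $\Sigma=\frac1n\sum_i(P\xi_i)(P\xi_i)^\top$. The sum on the right is a weighted sum of independent, bounded, centered vectors, with covariance $n\Sigma\sum_{j\le K}j^2$. By the Lindeberg central limit theorem, the left side converges in law to $\mathcal N\big(0,4\Sigma/(3\lambda^2)\big)$. Fatou's lemma gives

$$\liminf_{K\to\infty}T\,\mathbb E\|\bar w_K-w_*\|^2\ge\frac{4\sigma_\perp^2}{3\lambda^2}.$$

The second bound follows from $F(w)-F(w_*)\ge\frac\lambda2\|w-w_*\|^2$. ∎

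### A.6 Proof of Proposition 3.1

By (3.2), we can choose $\theta_i\in[-1,1]$ with $\sum_i\theta_i=0$ such that the $G$-Lipschitz function $\Delta=\frac1n\sum_i\theta_i\ell_i$ has negative directional derivative at $w_*$ along $u$. There are then $c_1,c_2>0$ such that, for small $s>0$,

$$\Delta(w_*+su)-\Delta(w_*)\le-c_1s,\qquad F(w_*+su)-F(w_*)\le c_2s^2 .$$

For small $\varepsilon>0$, let $w^\varepsilon$ minimize $F_\varepsilon=F+\varepsilon\Delta$. Taking $s=c_1\varepsilon/(2c_2)$ gives

$$-\varepsilon G\|w^\varepsilon-w_*\|\le F_\varepsilon(w^\varepsilon)-F_\varepsilon(w_*)\le-\frac{c_1^2\varepsilon^2}{4c_2}.$$

Hence $\|w^\varepsilon-w_*\|\ge c\,\varepsilon$, where $c=c_1^2/(4c_2G)$.

Let $\mathbb P_\varepsilon$ draw the indices independently with probabilities $(1+\varepsilon\theta_i)/n$. The vectors $z^\varepsilon_t=\lambda t(w_t-w^\varepsilon)$ satisfy

$$z^\varepsilon_t=z^\varepsilon_{t-1}-(g_t+\lambda w^\varepsilon).$$

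Under $\mathbb P_\varepsilon$, the conditional mean of $g_t$ is a subgradient of the weighted average loss at $w_{t-1}$. The vector $-\lambda w^\varepsilon$ is a subgradient of the same function at $w^\varepsilon$. Thus $\|g_t+\lambda w^\varepsilon\|\le2G$, and $\langle z^\varepsilon_{t-1},g_t+\lambda w^\varepsilon\rangle$ has nonnegative mean by monotonicity. Expanding the square gives $\mathbb E_\varepsilon\|z_T^\varepsilon\|^2\le4G^2T$.

For large $T$, take $\varepsilon=6G/(c\lambda\sqrt T)$ and consider the event

$$\mathcal E=\big\{\|w_T-w_*\|\ge3G/(\lambda\sqrt T)\big\}.$$

The triangle inequality and Markov's inequality give $\mathbb P_\varepsilon(\mathcal E)\ge5/9$. Under uniform sampling, the likelihood ratio of the first $T$ indices has second moment at most $(1+\varepsilon^2)^T$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E)\ge(5/9)^2\exp\big(-36G^2/(c\lambda)^2\big).$$

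This lower bound does not depend on $T$, which proves the claim. ∎

### A.7 Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* Let $\varepsilon_j=3^{-j}$. Choose positive numbers $c_1\le1/8$ and $c_{j+1}\le c_j/8$, each small enough that

$$\delta_T\le\varepsilon_{j+1}^2/2\qquad\text{for all }T\ge\varepsilon_{j+1}/c_j .\tag{A.6}$$

Let $\ell(w)=\max_{g\in\Gamma}\langle g,w\rangle$, where $\Gamma$ is the compact set consisting of $0$, the vector $g^\circ=(-1/6,-1/2)$, and the vectors $(\pm\varepsilon_j,-\varepsilon_jc_j)$ for $j\ge1$. We call the last two the vectors of level $j$. The function $\ell$ is nonnegative and $1$-Lipschitz, and $w_*=0$.

We have $z_t=tw_t=z_{t-1}-g_t$, where $g_t$ may be any maximizer of $\langle g,z_{t-1}\rangle$ over $\Gamma$. Choose $g_1=g^\circ$. Afterwards, choose a maximizer of the lowest possible level.

Say that $z=(x,s)$ is in *stage $j$* if

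$$|x|=\varepsilon_j/2,\qquad s\ge1/2,\qquad c_js\le\varepsilon_j,\qquad\text{and, if }j\ge2,\quad c_{j-1}s\ge\varepsilon_j .$$

The point $z_1=(1/6,1/2)$ is in stage $1$.

The best inner product of $z$ with a vector of level $k$ is $\varepsilon_k(|x|-c_ks)$. In stage $j$, this is negative for $k<j$, and so is $\langle g^\circ,z\rangle$. For $k=j+1$ it is at least $\frac34\varepsilon_{j+1}|x|$, which is positive and exceeds the value at every higher level. So only two cases can occur.

- Level $j$ is chosen. Its inner product is positive, so $c_js<\varepsilon_j/2$. The step changes the sign of $x$ and adds $\varepsilon_jc_j$ to $s$. The new point is again in stage $j$.
- Level $j+1$ is chosen. Then $|x|-c_js\le|x|/3$, that is, $c_js\ge\varepsilon_{j+1}$. The new point $(x',s')$ has $|x'|=\varepsilon_{j+1}/2$ and $c_{j+1}s'\le\varepsilon_j/8+\varepsilon_{j+1}c_{j+1}^2\le\varepsilon_{j+1}$. It is in stage $j+1$.

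Each step within stage $j$ increases $c_js$ by $\varepsilon_jc_j^2$, so the stage contains at most $c_j^{-2}+1$ iterates. Its last time $T_j$ therefore satisfies

$$T_j\le\sum_{k\le j}(c_k^{-2}+1)\le2c_j^{-2},\qquad T_j\ge\|z_{T_j}\|\ge\varepsilon_{j+1}/c_j .$$

By (A.6), $T_j\|w_{T_j}\|^2=\|z_{T_j}\|^2/T_j\ge\varepsilon_{j+1}^2/2\ge\delta_{T_j}$ for every $j$. ∎

*Proof of Proposition 6.2.* The solution is $w_*=1$. Examples with $a_i=1$ have $g_*^i=-1$ and $\xi_i=-2/3$. The others have $g_*^i=1/3$ and $\xi_i=2/3$.

Since $g_s\le1/3$, we have $w_t=-\frac3t\sum_{s\le t}g_s\ge-1$. So examples of the second kind always give $v_t=0$, while those of the first kind give $v_t\ge0$. By (4.2), $y_t$ is nonincreasing.

Next, $z_t=z_{t-1}-\frac13-g_t$. If $z_{t-1}>0$, then $w_{t-1}>1$ and $g_t\ge0$, so $z$ decreases. Otherwise $z_t\le2/3$. Hence $z_t\le2/3$ for all $t$.

Let $X_t=-\frac32S_t$, a walk with steps $\pm1$, and let $X^{\max}=\max_{t\le T}X_t$. Since $S_T=0$, we have $z_T=y_T\le y_t\le\frac23(1-X_t)$ for every $t\le T$. Therefore

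$$w_*-w_T\ge\frac{2(X^{\max}-1)}T.\tag{A.7}$$

Listing the examples with $a_i=1$ first gives $X^{\max}=n/2$. This proves the claim about cyclic orders.

Now let $\nu=n/2$, and let $h$ be an integer with $1\le h\le\nu/2$. By the reflection principle, a uniform epoch reaches height $h$ with probability

$$\binom{2\nu}{\nu+h}\Big/\binom{2\nu}\nu=\prod_{j=1}^h\Big(1-\frac{2j-1}{\nu+j}\Big)\ge\exp(-4h^2/n).$$

Here we used $1-x\ge\exp(-2x)$ on $[0,2/3]$.

Take $s=\frac14\sqrt{n\min\{n,1+\ln N\}}$ and $h=\lfloor s\rfloor$. Then $N\exp(-4h^2/n)\ge\exp(-1/4)$. So at least one of the $N$ independent permutations reaches height $h$ with probability at least $1-\exp(-\exp(-1/4))>1/2$. Since $s\ge4$, we have $h-1\ge s/2$. By (A.7), $\mathbb E|w_T-w_*|^2\ge s^2/(2T^2)$, which is the stated bound. ∎
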